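\documentclass[12pt]{article}
\usepackage[left=20mm,right=20mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\spp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stochastic Galerkin approximation and truncation preconditioning
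near the limit of ellipticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence theory of the stochastic Galerkin method for affine-parametric diffusion
problems rests on a margin of ellipticity $\eps>0$. With infinitely many parameters, the
standard estimates can require a number of basis functions that is exponential in a power
of $1/\eps$. In this paper, we determine the worst-case dependence on $\eps$.
For independent parameters with even unimodal densities, we prove that functions coupling
at most $\ell$ parameters at a time give a squared relative energy error
$O(\ell\,2^{-\ell}\log(2/\eps))$, with an absolute constant.
For uniformly distributed parameters and expansions whose tail after $r$ terms is
$O(r^{-s})$, we then show that the worst-case number $N$ of parametric basis functions
needed for relative energy error $\delta\le c_0/\log(2/\eps)$, with $\eps\le1/4$, satisfies
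\[
  \log N\asymp L\log\big(2+\eps^{-1/s}/L\big),\qquad L=\log(1/\delta).
\]
The upper bound uses explicit polynomial spaces, and the lower bound holds for arbitrary
problem-dependent bases.
For uniform parameters and a smaller class of coefficients, whose amplitudes are bounded
by $(1-\eps)m^{-\sigma}/\zeta(\sigma)$, we identify a critical Legendre convergence rate
$\gamma_*(\sigma)\in(1/2,1)$. Lower rates hold uniformly in $\eps$, whereas higher rates
have worst-case constants exponential in $\eps^{-1/(\sigma-1)}$.
On the index sets that give the uniform rates, truncation preconditioners with $O(\log N)$
terms have condition number at most $3$ for every $\eps$.
\end{abstract}

%-------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

The stochastic Galerkin finite element method (SGFEM)~\cite{GS} is a standard tool for
partial differential equations with uncertain inputs. Its efficiency rests on two facts:
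sparse polynomial spaces approximate the solution at rates that do not depend on the number
of parameters, and the resulting linear systems have optimal preconditioners. Both facts
are usually proved for a fixed margin of ellipticity. This work is about what remains of
them when the margin is small, so that the mean of the coefficient barely dominates its
fluctuations.

Our model problem is
\begin{equation}\label{eq:strong}
  -\nabla\cdot\big(a(x,y)\nabla u(x,y)\big)=f(x)\ \text{ in }\Omega,\qquad
  u(\cdot,y)=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\RR^d$ is a bounded Lipschitz domain, $y\in\Gamma:=[-1,1]^{\NN}$, and
\begin{equation}\label{eq:affine}
  a(x,y)=a_0(x)+\sum_{m=1}^\infty a_m(x)y_m,\qquad
  \sum_{m=1}^\infty|a_m|\le\tau a_0,\qquad \tau=1-\eps\in(0,1).
\end{equation}
We call $1/\eps$ the \emph{contrast}.

The \emph{mean-based preconditioner} of Ghanem and Kruger~\cite{GK}, analyzed by Powell and
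Elman~\cite{PE}, keeps only $a_0$ in~\eqref{eq:affine}. Bespalov, Loghin and
Youngnoi~\cite{BLY} studied the \emph{truncation preconditioners} $P_r$, which keep $r$
further terms, and proved them optimal with respect to all discretization parameters.
Their spectral bounds degenerate as $\eps\to0$. The bounds of Kub\'inov\'a and
Pultarov\'a~\cite{KP}, which involve the zeros of orthogonal polynomials, stay finite in
this limit but then depend on the polynomial degree.

The affine test problem in~\cite{BLY}, which comes from~\cite{EGSZ}, has amplitudes
proportional to $m^{-\sigma}$ and $\eps=10^{-4}$. The reported iteration counts, obtained
with at most eight parameters, are small. This experiment is our starting point. It raises
two questions: how large must the parametric space be at such a contrast, and does the
solver remain effective on that space?

Dimension-independent convergence rates were established by Cohen, DeVore and
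Schwab~\cite{CDS10,CDS11} and sharpened by Bachmayr, Cohen and Migliorati~\cite{BCM};
see~\cite{CD} for a survey and~\cite{BY,DNPS} for recent developments. For amplitudes
$m^{-\sigma}$ and fixed $\eps$, these results give every rate below $\sigma-1/2$.
The estimate in~\cite[Theorem~3.1]{BCM} bounds a sum of squared Legendre coefficients with
weights $\prod_m\rho_m^{2\alpha_m}/(2\alpha_m+1)$, where $\rho_m\ge1$ and
$\sum_m\rho_m|a_m|<a_0$. For small $\eps$, this constraint can force a power of $1/\eps$ of
the radii $\rho_m$ to lie below $\sqrt3$. Exponentially many indices then have weight less
than one, and the estimate does not allow any of them to be discarded.

Bounds that are uniform in the contrast were obtained by Cohen, Dahmen, Dolbeault and
Somacal~\cite{CDDS} for piecewise constant coefficients on $M$ subdomains, under a geometric
assumption on the partition. Their reduced spaces of dimension $N$ achieve the relative error
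$\exp(-cN^{1/(2M-2)})$ for every parameter value, so the rate deteriorates with $M$.
For fixed contrast, widths and ranks of the solution were studied in~\cite{BC,BCD}.
We know of no earlier sharp bounds in terms of both accuracy and contrast for infinitely
many parameters.

In this paper, we prove such bounds. The main idea is to truncate the solution by
\emph{interaction order}, that is, by the number of parameters on which a basis function
depends. All errors are relative errors in the energy norm. The results are as follows.
\begin{enumerate}
\item For independent parameters with even unimodal densities, interaction order $\ell$
gives a squared error of at most $e(2\ell+1)2^{-\ell}(1+\frac12\log\frac1\eps)$
(Theorem~\ref{thm:order}). No rate of decay of the $a_m$ is assumed.

\item Let the parameters be uniform and let $\sum_{m>r}|a_m|\le C_0r^{-s}a_0$ for $r\ge1$.
For $\eps\le1/4$ and $\delta\le c_0/\log(2/\eps)$, the worst-case dimension $N$ of the
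parametric space needed for error $\delta$ satisfies
$\log N\asymp L\log(2+\eps^{-1/s}/L)$, where $L=\log(1/\delta)$ (Theorem~\ref{thm:main}).
This is our main result. The problem is thus quasi-polynomially tractable in the sense
of~\cite{GW}, with the contrast in place of the dimension, and no choice of basis makes it
polynomially tractable.

\item Let the parameters be uniform and let $|a_m|\le\tau m^{-\sigma}a_0/\zeta(\sigma)$,
as in the test problem above. There is a number
$\gamma_*\in(1/2,\min\{1,\sigma-1/2\})$, defined by a scalar equation, such that Legendre
rates below $\gamma_*$ hold uniformly in $\eps$. For rates between $\gamma_*$ and
$\sigma-1/2$, the logarithm of the worst-case constant is of order $\eps^{-1/(\sigma-1)}$
as $\eps\to0$ (Theorem~\ref{thm:critical}).

\item For the same class of coefficients and any index set of interaction order at most
$\ell$, the spectrum of the $P_r$-preconditioned matrix lies within
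$2\sqrt{(\sigma-1)\ell/(r+1)}$ of $1$, for every $\eps$ (Theorem~\ref{thm:prec}).
\end{enumerate}

Several ingredients of the proofs are known. Interaction order underlies the notion of
superposition dimension in~\cite{CMO}, and Poincar\'e inequalities are used to bound it
in~\cite{Owen}. Holomorphic extension and scalar majorants come from~\cite{CDS10,CDS11}.
Expanding the solution about every real parameter value and then averaging is an idea
of~\cite{BCM}, and mixed derivatives of bounded order are used for lognormal coefficients
in~\cite{BCDM}. The additional point here is a univariate inequality that loses nothing on
constants and gains a factor $2$ on their orthogonal complement, without leaving the unit
disc. It can be tensorized at no cost and needs no margin of ellipticity.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:order} treats truncation by
interaction order, and section~\ref{sec:complexity} contains the main result. The critical
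rate is derived in section~\ref{sec:critical}. Preconditioners and solution costs are
analyzed in section~\ref{sec:prec}, and section~\ref{sec:summary} lists open questions.

%-------------------------------------------------------------------
\section{Problem formulation}\label{sec:problem}

\subsection{Functional analytic framework}

The parameters $y_m\in[-1,1]$ are independent, with joint law $\pi$, and $\E$ denotes
expectation. Each $y_m$ has an \emph{even unimodal} density, that is, an even density that is
nonincreasing on $[0,1]$. From section~\ref{sec:complexity} on, all $y_m$ are uniformly
distributed.

Let $\I$ be the set of finitely supported sequences $\alpha\in\NN_0^{\NN}$. The products
$\psi_\alpha$, $\alpha\in\I$, of univariate orthonormal polynomials form an orthonormal basis
of $L^2_\pi(\Gamma)$. We write $\hat v_\alpha:=\E[v\psi_\alpha]$, and $\psi_j$, $\hat g_j$
in the univariate case. The \emph{interaction order} of $\alpha$ is
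$|\alpha|_0:=\card\spp\alpha$.

Let $X:=H^1_0(\Omega)$ with norm $\|v\|_X^2:=\int_\Omega a_0|\nabla v|^2\dd x$, and let
$f\ne0$ belong to its dual, with dual norm $\|f\|_*$. On $V:=L^2_\pi(\Gamma;X)$ we use
\[
  \|v\|_0^2:=\E\|v\|_X^2=\sum_{\alpha\in\I}\|\hat v_\alpha\|_X^2,\qquad
  \A(v,w):=\E\int_\Omega a\nabla v\cdot\nabla w\dd x,\qquad \|v\|_\A^2:=\A(v,v).
\]
All upper bounds below hold, with the same proofs and constants, if $X$ is replaced by a
finite element subspace $X_h$.

\subsection{The parametric diffusion coefficient}\label{sec:coeff}

We assume throughout that $a_0$ is bounded above and away from zero, that~\eqref{eq:affine}
holds a.e.\ in $\Omega$, and that $\|\sum_{m>r}|a_m|\|_\infty\to0$ as $r\to\infty$.
Let $u\in V$ be the weak solution of~\eqref{eq:strong} and let $u^0\in X$ be the solution
for the coefficient $a_0$. Since $\E y_m=0$, the function $u^0$ is the $\A$-orthogonal
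projection of $u$ onto the functions independent of $y$. Hence
\begin{equation}\label{eq:norms}
  \eps\|v\|_0^2\le\|v\|_\A^2\le2\|v\|_0^2,\qquad
  \|f\|_*^2\le\|u\|_\A^2\le\eps^{-1}\|f\|_*^2 .
\end{equation}

Define $B_m:X\to X$ by $(B_mv,w)_X=-\int_\Omega a_m\nabla v\cdot\nabla w\dd x$. Then
\begin{equation}\label{eq:neumann}
  u(z)=\sum_{n=0}^\infty\Big(\sum_m z_mB_m\Big)^nu^0 .
\end{equation}
Suppose that $\rho_m\ge1$ and $\sum_m\rho_m|a_m|\le(1-\eps')a_0$ with $\eps'>0$. For complex
$|z_m|\le\rho_m$, the operator in parentheses has norm at most $1-\eps'$ on the
complexification of $X$. Thus~\eqref{eq:neumann} solves the problem with coefficient
$a(\cdot,z)$, and
\begin{equation}\label{eq:holo}
  \|u(z)\|_X\le\|f\|_*/\eps' .
\end{equation}
If only finitely many $a_m$ are nonzero, $u$ is therefore a uniform limit of polynomials on
this polydisc. In general, the solutions for the truncated coefficients
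$a^{(M)}:=a_0+\sum_{m\le M}a_my_m$ converge to $u$ uniformly on $\Gamma$.

\subsection{Galerkin approximations}

For a closed subspace $S\subset L^2_\pi(\Gamma)$, let $u_S$ be the Galerkin solution in
$X\otimes S$. It is the best approximation to $u$ from that space in $\|\cdot\|_\A$.
If $S$ is spanned by $\{\psi_\alpha:\alpha\in\Lambda\}$, we write $u_\Lambda$.
For finite $\Lambda$ and $X=X_h$, the Galerkin matrix and the truncation preconditioners
of~\cite{BLY} are
\[
  A=I\otimes K_0+\sum_{m\ge1}G_m\otimes K_m,\qquad
  P_r=I\otimes K_0+\sum_{m=1}^rG_m\otimes K_m .
\]
Here $K_m$ is the stiffness matrix of $a_m$ and
$[G_m]_{\alpha\beta}=\E[y_m\psi_\alpha\psi_\beta]$. The matrix $P_r$ represents the form
$\A_r$ obtained from $\A$ on replacing $a$ by $a^{(r)}$.

%-------------------------------------------------------------------
\section{Truncation by interaction order}\label{sec:order}

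In this section, we bound
$\Pi_{>\ell}u:=\sum_{|\alpha|_0>\ell}\hat u_\alpha\psi_\alpha$ in the energy norm.
We do so by comparing $u$ at the real point $y$ with $u$ at a random complex point $Z$.

\subsection{Univariate inequalities}

Let $y$ have an even unimodal density on $[-1,1]$, and let $g$ be a complex polynomial.
For uniform $y$, the first lemma is the known Poincar\'e inequality for the logistic
distribution (see~\cite{BBC}), written in the variable $y=\tanh t$.

\begin{lemma}\label{lem:poincare}
There holds $\E|g-\E g|^2\le\E\big[(1-y^2)^2|g'|^2\big]$.
\end{lemma}

\begin{proof}
Let $h:=g-g(0)$. Integrating the cross term $-(y^{-1}-y)(|h|^2)'$ by parts gives
\[
  0\le\int_0^1\big|(1-y^2)h'-h/y\big|^2\dd y
   =\int_0^1(1-y^2)^2|h'|^2\dd y-\int_0^1|h|^2\dd y .
\]
By scaling and reflection, for $0<c\le1$,
\[
  \int_{-c}^c|h|^2\dd y\le\int_{-c}^c(c-y^2/c)^2|h'|^2\dd y
  \le\int_{-c}^c(1-y^2)^2|h'|^2\dd y .
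\]
The superlevel sets of the density are symmetric intervals, so the law of $y$ is a mixture
of uniform laws on such intervals. Hence $\E|h|^2\le\E[(1-y^2)^2|g'|^2]$. Finally,
$\E|g-\E g|^2\le\E|h|^2$.
\end{proof}

Let $\rho\ge1$ and $0<\theta\le1$. Let $\xi$ be uniform on the unit circle and independent
of $y$, and set
\begin{equation}\label{eq:Z}
  Z:=\Phi_y(\theta\xi),\qquad \Phi_y(w):=\frac{y+\rho w}{1+yw/\rho}.
\end{equation}
For $|y|<1$, the map $\Phi_y$ takes the closed unit disc onto $\{|z|\le\rho\}$, with
$\Phi_y(0)=y$ and $\Phi_y'(0)=\rho-y^2/\rho$. Keeping two terms in Parseval's identity for
$g\circ\Phi_y$, we get
\begin{equation}\label{eq:parseval}
  \E\big[|g(Z)|^2\,\big|\,y\big]\ge|g(y)|^2+\theta^2(\rho-y^2/\rho)^2|g'(y)|^2 .
\end{equation}
For $\rho=1$, this and Lemma~\ref{lem:poincare} yield the key inequality
\begin{equation}\label{eq:key}
  |\hat g_0|^2+(1+\theta^2)\sum_{j\ge1}|\hat g_j|^2\le\E|g(Z)|^2 .
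\end{equation}
Inequalities of this type extend to several variables.

\begin{lemma}\label{lem:tensor}
For $m=1,\dots,M$, let $w_{m,j}\ge0$, and let $\mu_m$ be a finite positive measure with
compact support in $\mathbb C$. Suppose that
$\sum_jw_{m,j}|\hat g_j|^2\le\int|g|^2\dd\mu_m$ for all polynomials $g$ in $y_m$.
Then every polynomial $v$ in $M$ variables with values in a Hilbert space satisfies
\[
  \sum_\alpha\Big(\prod_{m=1}^Mw_{m,\alpha_m}\Big)\|\hat v_\alpha\|^2
  \le\int\|v\|^2\dd(\mu_1\otimes\dots\otimes\mu_M).
\]
\end{lemma}

\begin{proof}
On polynomials of bounded degree, each hypothesis is an inequality between two positive
semidefinite matrices. Kronecker products preserve such inequalities, which proves the scalar
case. The general case follows by summing over an orthonormal basis of the range.
\end{proof}

The next lemma is the only place where the contrast enters the estimate. We put
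\[
  H:=1+\tfrac12\log(1/\eps).
\]

\begin{lemma}\label{lem:center}
Let $\omega$ be one of the functions $1$, $1+\tau y$, $1-\tau y$. Then $\E\,\omega^{-1}\le H$
and $\E[\omega|g-\E g|^2]\le H\,\E[\omega|g|^2]$.
\end{lemma}

\begin{proof}
By the mixture representation, $\E y^{2n}\le1/(2n+1)$. Therefore
\[
  \E\,\omega^{-1}\le\sum_{n\ge0}\frac{\tau^{2n}}{2n+1}\le1-\tfrac12\log(1-\tau^2)\le H.
\]
Let $h:=g-\E[\omega g]$. Since $\E\omega=1$, we have $\E[\omega h]=0$ and
$\E[\omega|h|^2]\le\E[\omega|g|^2]$, and also
$\E[\omega|g-\E g|^2]=\E[\omega|h|^2]+|\E h|^2$. It remains to note that
\[
  |\E h|^2=\big|\E[\omega h(\omega^{-1}-1)]\big|^2\le\E[\omega|h|^2]\,(\E\,\omega^{-1}-1).
  \qedhere
\]
\end{proof}

\subsection{The energy estimate}

\begin{theorem}\label{thm:order}
Let the parameters be independent with even unimodal densities, and let $a$ be as in
\S\ref{sec:coeff}. Then, for every $\ell\ge1$,
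\[
  \|\Pi_{>\ell}u\|_\A^2\le e\,(2\ell+1)\,2^{-\ell}\,H\,\|u\|_\A^2 .
\]
The same bound holds for $\|u-u_\Lambda\|_\A^2$ with $\Lambda=\{\alpha:|\alpha|_0\le\ell\}$.
\end{theorem}

\begin{proof}
By the convergence noted in \S\ref{sec:coeff}, we may assume that $a_m=0$ for $m>M$.
Define $Z=(Z_1,\dots,Z_M)$ by~\eqref{eq:Z}, with $\rho=1$, $\theta=\ell/(\ell+1)$ and
independent $\xi_1,\dots,\xi_M$.

\emph{Step 1.} Let $v$ be a polynomial in $M$ variables with values in $\mathbb C^d$, and let
$\omega(y)$ be $1$ or $1\pm\tau y_m$. We claim that
\begin{equation}\label{eq:step1}
  \E\big[\omega(y)|\Pi_{>\ell}v(y)|^2\big]\le H(1+\theta^2)^{-\ell}\,
  \E\big[\omega(y)|v(Z)|^2\big].
\end{equation}
Take $m=1$ without loss of generality and write $v=\sum_\beta v_\beta(y_1)\psi_\beta(y')$,
where $y'=(y_2,\dots,y_M)$. Then
\[
  \Pi_{>\ell}v=\sum_{|\beta|_0>\ell}v_\beta\psi_\beta
  +\sum_{|\beta|_0=\ell}(v_\beta-\E v_\beta)\psi_\beta .
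\]
Since $\omega$ does not depend on $y'$, these terms are orthogonal for the weight $\omega$.
By Lemma~\ref{lem:center}, the left-hand side of~\eqref{eq:step1} is at most
\[
  H\sum_{|\beta|_0\ge\ell}\E[\omega|v_\beta|^2]
  \le H(1+\theta^2)^{-\ell}\,
  \E\Big[\omega\sum_\beta(1+\theta^2)^{|\beta|_0}|v_\beta(y_1)|^2\Big].
\]
For fixed $y_1$, the inner sum is at most $\E[|v(y_1,Z')|^2\,|\,y_1]$, by~\eqref{eq:key} and
Lemma~\ref{lem:tensor}. By~\eqref{eq:parseval}, this is at most $\E[|v(Z)|^2\,|\,y_1]$,
which proves~\eqref{eq:step1}.

\emph{Step 2.} Put $c_m:=|a_m|/\tau$ and $\bar c:=a_0-\sum_{m\ge1}c_m\ge0$. Then
\begin{equation}\label{eq:cone}
  a(x,y)=\bar c(x)+\sum_{m=1}^Mc_m(x)\big(1+\tau\operatorname{sgn}(a_m(x))\,y_m\big).
\end{equation}
For each $x$, inequality~\eqref{eq:step1} thus holds with $\omega=a(x,\cdot)$. We apply it to
the gradients of the partial sums of~\eqref{eq:neumann}, integrate over $\Omega$ and pass to
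the limit:
\begin{equation}\label{eq:step2}
  \|\Pi_{>\ell}u\|_\A^2\le H(1+\theta^2)^{-\ell}\,
  \E\int_\Omega a(x,y)|\nabla u(x,Z)|^2\dd x .
\end{equation}

\emph{Step 3.} The functions $w\mapsto\re(1\pm\tau\Phi_{y_m}(w))$ are positive and harmonic in
the unit disc. Harnack's inequality and~\eqref{eq:cone} give
\[
  a(x,y)\le\frac{1+\theta}{1-\theta}\,\re a(x,Z)=(2\ell+1)\re a(x,Z).
\]
Testing the equation for $u(Z)$ with its complex conjugate shows that
\[
  \int_\Omega\re a(x,Z)\,|\nabla u(x,Z)|^2\dd x=\re f(u(Z)).
\]
By the mean value property in each $\xi_m$, we have $\E f(u(Z))=\E f(u(y))=\|u\|_\A^2$.
The expectation in~\eqref{eq:step2} is therefore at most $(2\ell+1)\|u\|_\A^2$. Finally,
$(1+\theta^2)^{-\ell}\le(2\theta)^{-\ell}\le e\,2^{-\ell}$. The bound for $u_\Lambda$ follows
from the best approximation property.
\end{proof}

\begin{remark}
Some assumption on the law is necessary. Let $y_m=\pm1$ with equal probabilities, and let
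$a=1-\tau(y_1+\dots+y_M)/M$. Then $\|u\|_\A^2\ge2^{-M}\|f\|_*^2/\eps$. No nonzero function
of interaction order less than $M$ is supported at a single vertex of the cube, so $\A$ stays
coercive on such functions at $\tau=1$. Their Galerkin energy stays bounded, and the relative
error tends to $1$ as $\eps\to0$ for every $\ell<M$. The coercivity constant is at least
$c^{M}$ for an absolute $c>0$, since the value at that vertex is a signed sum of the other
$2^M-1$ values. The error is thus close to $1$ already for $\log(1/\eps)=O(M)$, which is
incompatible with the bound of Theorem~\ref{thm:order}.
\end{remark}

%-------------------------------------------------------------------
\section{Complexity with respect to accuracy and contrast}\label{sec:complexity}

From now on the parameters are uniform, so the $\psi_j$ are the normalized Legendre
polynomials. Fix $s>0$ and $C_0\ge1$. Let $\mathcal C_\eps$ be the class of coefficients as in
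\S\ref{sec:coeff} that satisfy
\begin{equation}\label{eq:tail}
  \sum_{m>r}|a_m|\le C_0\,r^{-s}a_0\quad\text{a.e.\ in $\Omega$, for all }r\ge1 .
\end{equation}
In this section, $c$ and $C$ are positive constants that depend only on $s$ and $C_0$.

\begin{definition}
Let $N_{\rm pol}(\delta,\eps)$ be the least cardinality of a downward closed set
$\Lambda\subset\I$ such that $\|u-u_\Lambda\|_\A\le\delta\|u\|_\A$ for all
$a\in\mathcal C_\eps$ and all $f$. Let $N_{\rm any}(\delta,\eps)$ be the least $N$ such that,
for each $a\in\mathcal C_\eps$ and each $f$, some subspace $S\subset L^2_\pi(\Gamma)$ with
$\dim S\le N$ gives $\|u-u_S\|_\A\le\delta\|u\|_\A$.
\end{definition}

Clearly $N_{\rm any}\le N_{\rm pol}$. The number $N_{\rm any}$ is the worst-case rank needed
to approximate $u$. It is therefore also a lower bound for every method whose output is a
$y$-dependent combination of $N$ spatial functions, such as collocation and reduced basis
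methods.

\subsection{Weighted bounds for the Legendre coefficients}

Theorem~\ref{thm:order} does not restrict the degree in each active variable. The next lemma
provides such a restriction.

\begin{lemma}\label{lem:degree}
\emph{(i)} For $\rho\ge1$, there is a probability measure $\mu_\rho$ on $\{|z|\le\rho\}$ such
that
\[
  |\hat g_0|^2+\sum_{j\ge1}\big(2+(\rho^2-1)j(j+1)\big)|\hat g_j|^2\le\int|g|^2\dd\mu_\rho
  \quad\text{for all polynomials }g.
\]
\emph{(ii)} There is a positive measure $\nu$ on $\{|z|\le1\}$, of finite mass $c_*$, such that
$\sum_{j\ge1}\sqrt j\,|\hat g_j|^2\le\int|g|^2\dd\nu$ for all polynomials $g$.
\end{lemma}

\begin{proof}
Put $\lambda_j:=j(j+1)$. The Legendre equation gives
$\E[(1-y^2)g'\psi_j']=\lambda_j\hat g_j$, and hence
\begin{equation}\label{eq:legendre}
  \E[(1-y^2)|g'|^2]=\sum_j\lambda_j|\hat g_j|^2 .
\end{equation}

(i) Let $\mu_\rho$ be the law of $Z$ in~\eqref{eq:Z} with $\theta=1$. We have
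\[
  (\rho-y^2/\rho)^2\ge\big((\rho-1)+(1-y^2)\big)^2\ge(1-y^2)^2+(\rho^2-1)(1-y^2).
\]
The claim follows from~\eqref{eq:parseval}, Lemma~\ref{lem:poincare} and~\eqref{eq:legendre}.

(ii) Take $\rho=\theta=1$. By the Cauchy--Schwarz inequality and~\eqref{eq:parseval},
\[
  |\hat g_j|^2\le\lambda_j^{-2}\,\E|\psi_j'|\;\E\big[|\psi_j'|(1-y^2)^2|g'|^2\big]
  \le\lambda_j^{-2}\,\E|\psi_j'|\;\E\big[|\psi_j'(y)|\,|g(Z)|^2\big]=:\int|g|^2\dd\nu_j .
\]
The measure $\nu_j$ has mass $(\E|\psi_j'|/\lambda_j)^2$. Let $q(y):=1-y^2+(2j+1)^{-1}$.
The classical identity $\E|\psi_j'|^2=(2j+1)\lambda_j/2$ and~\eqref{eq:legendre} give
\[
  (\E|\psi_j'|)^2\le\E[q|\psi_j'|^2]\;\E\,q^{-1}\le\tfrac32\lambda_j\log(2j+2).
\]
So $\nu_j$ has mass $O(j^{-2}\log(2j+2))$, and $\nu:=\sum_{j\ge1}\sqrt j\,\nu_j$ is finite.
\end{proof}

\begin{lemma}\label{lem:weights}
There is an integer $R\le C\eps^{-1/s}$, $R\ge1$, with the following property. For
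$0<\eta\le1$, let
\[
  \eta_m:=\begin{cases}\eta,&m\le R,\\ (m/R)^s,&m>R,\end{cases}\qquad
  w_\alpha:=\prod_{m\in\spp\alpha}\big(2+\eta_m\sqrt{\alpha_m}\big).
\]
Then $\sum_\alpha w_\alpha\|\hat u_\alpha\|_X^2\le4\eps^{-2}e^{c_*\eta R}\|f\|_*^2$ for all
$a\in\mathcal C_\eps$ and all $f$.
\end{lemma}

\begin{proof}
Let $\rho_m:=1$ for $m\le R$ and $\rho_m:=2(m/R)^{s/2}$ for $m>R$. Applying~\eqref{eq:tail}
to the blocks $2^iR<m\le2^{i+1}R$, we find
\[
  \sum_{m>R}\rho_m|a_m|\le\sum_{i\ge0}2^{1+(i+1)s/2}\,C_0(2^iR)^{-s}a_0\le CR^{-s}a_0 .
\]
We take the least $R$ for which the right-hand side is at most $\eps a_0/2$.
Then~\eqref{eq:holo} holds with $\eps'=\eps/2$.

We use Lemma~\ref{lem:tensor} with $w_{m,0}=1$ and $w_{m,j}=2+\eta_m\sqrt j$ for $j\ge1$.
By Lemma~\ref{lem:degree}, its hypothesis holds with the measure $\mu_1+\eta\nu$ if $m\le R$.
It holds with the measure $\mu_{\rho_m}$ if $m>R$, because then $\rho_m^2-1\ge\eta_m$.
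The product of these measures has mass at most $(1+c_*\eta)^R\le e^{c_*\eta R}$. This proves
the bound for the coefficients $a^{(M)}$, and Fatou's lemma gives it for $a$.
\end{proof}

\subsection{A family of hard problems}

In the following construction, one parameter brings the coefficient close to zero. A set of
$\ell$ small terms, which changes from place to place, then has an effect of order one.

\begin{lemma}\label{lem:lower}
Let $0<\kappa\le\eps\le1/4$, $1\le\ell\le n$ and $D:=\binom n\ell$. There are
$f\in C_c^\infty(\Omega)$ and a coefficient satisfying~\eqref{eq:affine}, with $a_0=1$,
$\sum_{m\ge2}|a_m|\le\kappa$ and $a_m=0$ for $m>n+1$, such that
\[
  \|u-u_S\|_\A^2\ge\frac{1}{72\log(2/\eps)}\Big(\frac{\kappa}{19\eps}\Big)^{2\ell}\|u\|_\A^2
  \qquad\text{whenever }\dim S\le D/2 .
\]
If $\kappa\le n^{-s}$, this coefficient belongs to $\mathcal C_\eps$.
\end{lemma}

\begin{proof}
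After a translation, $\Omega$ contains a ball $\{|x|<r_0\}$. Let $F(x):=\chi(|x|)x/|x|$,
where $\chi\in C_c^\infty(0,r_0)$ and $\int_\Omega|F|^2\dd x=1$, and let $f:=-\nabla\cdot F$.
Divide the ball into $D$ concentric shells $\Omega_T$ with $\int_{\Omega_T}|F|^2\dd x=1/D$,
indexed by the $\ell$-element subsets $T$ of $\{2,\dots,n+1\}$. Set $a:=1$ outside the ball and
\[
  a(x,y):=a_T(y):=1-(1-2\eps)y_1-\frac\kappa\ell\sum_{m\in T}y_m\quad\text{for }x\in\Omega_T .
\]
The stated properties of the $a_m$ are immediate. The field $F/a$ is radial, so it is the
gradient of a function that vanishes outside the ball. Hence $\nabla u=F/a$.

Let $\omega(y_1):=\eps+(1-2\eps)(1-y_1)$ and $E:=\{y_1\ge1-\eps\}$. Then $a_T\ge\omega$
everywhere, $a_T\le4\eps$ on $E$, and $\E[\omega\mathbf 1_E]\ge\eps^2/2$. In particular,
\begin{equation}\label{eq:energy}
  \|u\|_\A^2=D^{-1}\sum_T\E\,a_T^{-1}\le\E\,\omega^{-1}\le\log(2/\eps).
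\end{equation}
Inner products and distances in the rest of the proof are those of
$L^2(\Gamma,\omega\dd\pi)$. The functions
\[
  e_T:=\big(\E[\omega\mathbf 1_E]\big)^{-1/2}\,\mathbf 1_E\prod_{m\in T}\sqrt3\,y_m
\]
are orthonormal. Let $\Pi$ be the orthogonal projection onto their span. If $T'\ne T$, then
$e_{T'}$ is odd in a variable on which $a_T$ does not depend. Hence $\Pi a_T^{-1}=b\,e_T$,
where $b$ is independent of $T$ by symmetry.

To estimate $b$, we use the identity $\E[yg]=\E[\frac12(1-y^2)g']$ in each variable $y_m$,
$m\in T$. Here $\E[\frac12(1-y^2)]=1/3$, and on $E$ the mixed derivative of $a_T^{-1}$ is
\[
  \ell!\,(\kappa/\ell)^\ell a_T^{-\ell-1}\ge(\kappa/e)^\ell(4\eps)^{-\ell-1}.
\]
Since $4\sqrt3\,e<19$, we obtain
\[
  b\ge\frac{\eps}{\sqrt2}\,3^{-\ell/2}(\kappa/e)^\ell(4\eps)^{-\ell-1}
  \ge\frac16\Big(\frac{\kappa}{19\eps}\Big)^{\ell}.
\]
For a.e.\ $x$ with $F(x)\ne0$, the function $F(x)\cdot\nabla u_S(x,\cdot)/|F(x)|^2$ belongs
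to $S$. Therefore
\begin{equation}\label{eq:rank}
  \|u-u_S\|_\A^2\ge\frac1D\sum_T\dist(a_T^{-1},S)^2
  \ge\frac{b^2}D\sum_T\dist(e_T,\Pi S)^2=b^2\Big(1-\frac{\dim\Pi S}{D}\Big).
\end{equation}
Together with~\eqref{eq:energy}, this proves the lemma.
\end{proof}

\subsection{Matching upper and lower bounds}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:main}
Let the parameters be uniformly distributed, and let $s>0$ and $C_0\ge1$. There are
$c_0,c,C>0$, depending only on $s$ and $C_0$, such that the following holds. If
$0<\eps\le1/4$ and $0<\delta\le c_0/\log(2/\eps)$, then, with $L:=\log(1/\delta)$ and
$J:=\eps^{-1/s}$,
\[
  c\,L\log(2+J/L)\le\log N_{\rm any}(\delta,\eps)\le\log N_{\rm pol}(\delta,\eps)
  \le C\,L\log(2+J/L).
\]
\end{theorem}

\begin{proof}
We take $c_0\le e^{-24}$. Then $L\ge24$ and $H\le\log(2/\eps)<1/(72\delta)$.

\emph{The index set.} By Theorem~\ref{thm:order}, there is an integer $\ell\le CL$, independent
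of $a$ and $f$, with $\|\Pi_{>\ell}u\|_\A\le\frac12\delta\|u\|_\A$. Let $w_\alpha$ be the
weights of Lemma~\ref{lem:weights} for $\eta:=\min\{1,L/R\}$, and set
\begin{equation}\label{eq:set}
  \Lambda:=\{\alpha\in\I:\ |\alpha|_0\le\ell,\ w_\alpha\le W\},\qquad
  W:=32\,\eps^{-2}\delta^{-2-c_*}.
\end{equation}
This set is downward closed. Let $v$ be the sum of the terms $\hat u_\alpha\psi_\alpha$ with
$|\alpha|_0\le\ell$ and $w_\alpha>W$. By~\eqref{eq:norms} and Lemma~\ref{lem:weights},
\[
  \|v\|_\A^2\le8W^{-1}\eps^{-2}e^{c_*L}\|f\|_*^2\le\tfrac14\delta^2\|u\|_\A^2 .
\]
Hence $\|u-u_\Lambda\|_\A\le\|\Pi_{>\ell}u\|_\A+\|v\|_\A\le\delta\|u\|_\A$.

\emph{Its cardinality for $\delta>\eps$.} Here $W\le\eps^{-C}$ and $\eta\ge1/R$. If
$\alpha\in\Lambda$ and $m\in\spp\alpha$, then $\eta_m\sqrt{\alpha_m}\le W$. Thus
$m\le RW^{1/s}$ and $\alpha_m\le(RW)^2$, which leaves at most $\eps^{-C}$ pairs
$(m,\alpha_m)$. It follows that
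\[
  \log\card\Lambda\le\ell\log(1+\eps^{-C})\le CL\log(1/\eps).
\]
Since $L<\log(1/\eps)$, we also have $\log(1/\eps)\le C\log(2+J/L)$.

\emph{Its cardinality for $\delta\le\eps$.} Here $\log W\le CL$. Let $q_0:=\max\{4,2/s\}$ and
$q:=q_0+(q_0+1)\log_2(1/\eta)$. Then
\[
  \card\Lambda\le W^q\sum_{\alpha\in\I}w_\alpha^{-q}
  \le W^q\exp\Big(\sum_{m,j\ge1}(2+\eta_m\sqrt j)^{-q}\Big).
\]
We have $\sum_jj^{-q_0/2}\le2$ and
$\sum_m\eta_m^{-q_0}\le R\eta^{-q_0}+\sum_{m>R}(R/m)^2\le2R\eta^{-q_0}$. The double sum is
therefore at most
\[
  2^{q_0-q}\sum_{m,j\ge1}(\eta_m\sqrt j)^{-q_0}\le4\cdot2^{q_0-q}R\eta^{-q_0}=4R\eta\le4L .
\]
Hence $\log\card\Lambda\le CL(1+\log(1/\eta))\le CL\log(2+J/L)$.

\emph{The lower bound.} We apply Lemma~\ref{lem:lower} with $\kappa:=\min\{\eps,n^{-s}\}$.
Since $72\log(2/\eps)<1/\delta$, it shows that
\begin{equation}\label{eq:criterion}
  N_{\rm any}(\delta,\eps)>\frac12\binom n\ell\qquad\text{whenever}\qquad
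  \Big(\frac\kappa{19\eps}\Big)^{2\ell}\ge\delta .
\end{equation}
If $J\ge L$, take $n:=\lfloor J\rfloor$ and $\ell:=\lfloor L/6\rfloor$. Then $\kappa=\eps$,
and the condition in~\eqref{eq:criterion} holds because $19^2<e^6$. Moreover, $\ell\ge L/12$
and $n/\ell\ge3J/L\ge2+J/L$. Using $\binom n\ell\ge(n/\ell)^\ell$, we get
\[
  \log N_{\rm any}\ge\tfrac1{12}L\log(2+J/L)-\log2\ge\tfrac1{24}L\log(2+J/L).
\]
If $J<L$, take $\ell:=1$ and $n:=\lfloor(361\delta)^{-1/(2s)}\rfloor$. The condition holds
because $\kappa/\eps\ge n^{-s}$. For sufficiently small $c_0$, this gives
$\log N_{\rm any}\ge L/(4s)$. This is the required bound, since now $\log(2+J/L)\le\log3$.
\end{proof}

\begin{remark}
For $\delta=\eps\to0$, both $\log N_{\rm any}$ and $\log N_{\rm pol}$ are of order
$\log^2(1/\eps)$. In particular, no bound of the form $N_{\rm any}\le C(\eps\delta)^{-C}$
holds. In the range of the theorem, $\log N_{\rm any}=O(L)$ holds exactly when $J=O(L)$.
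\end{remark}

\begin{remark}
The complete polynomials of degree at most $k$ in $M$ variables, used in~\cite{BLY}, do much
worse on $\mathcal C_\eps$. Suppose that they achieve $\delta=\eps$ on the whole class, with
$\eps$ small. Estimate~\eqref{eq:rank} with $\ell=1$, $n=\lfloor J\rfloor$ and $\kappa=\eps$
forces $M>n/2$, because $\dim\Pi S\le M$.

Next take $a=1-\tau y_1$ and $\|f\|_*=1$. Then $\|u\|_0^2\ge1/(2\eps)$,
$\|u_\Lambda\|_\A^2\le\|u\|_\A^2\le H$ and $\|u-u_\Lambda\|_0^2\le\eps H\le1$. The largest
zero of $\psi_{k+1}$ is at most $1-c(k+1)^{-2}$ (see~\cite[\S6.21]{Sz}), which gives
$\|u_\Lambda\|_\A^2\ge c(k+1)^{-2}\|u_\Lambda\|_0^2$. Thus $(k+1)^2\ge c/(\eps H)$.
The dimension $\binom{M+k}k\ge2^{\min\{k,M\}}$ is therefore exponential in a power of $1/\eps$.
\end{remark}

%-------------------------------------------------------------------
\section{Summable amplitudes and the critical rate}\label{sec:critical}

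The coefficients in Lemma~\ref{lem:lower} can have $\sum_m\|a_m\|_\infty$ much larger than one.
We now turn to the smaller class
\begin{equation}\label{eq:bench}
  |a_m|\le\tau\,t_m\,a_0\quad(m\ge1),\qquad t_m:=m^{-\sigma}/\zeta(\sigma),\qquad\sigma>1,
\end{equation}
where $\zeta$ is the Riemann zeta function, so that $\sum_mt_m=1$. The affine test problem
of~\cite{BLY} belongs to this class, with $\tau=0.9999$ and $\sigma\in\{2,4\}$. We study the
best constant for the convergence rate $\gamma>0$,
\[
  Q(\gamma,\eps):=\sup_{a,f}\ \sup_{N\ge1}\ N^\gamma\inf_{\card\Lambda\le N}
  \frac{\|u-u_\Lambda\|_\A}{\|u\|_\A},
\]
where $a$ ranges over the coefficients satisfying~\eqref{eq:bench}.

\subsection{Definition of the critical rate}

For $z\ge0$ and $1/\sigma\le p\le1$, let
\[
  b_j(z):=\E\big[e^{z(y-1)}\psi_j(y)\big],\qquad \varphi_p(z):=\sum_{j\ge0}b_j(z)^p .
\]
For $p>1/\sigma$, let
\[
  \mathcal I(p):=\int_0^\infty\log\varphi_p(x^{-\sigma})\dd x .
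\]
Rodrigues' formula gives, for smooth $g$,
\begin{equation}\label{eq:rodrigues}
  \E[g\psi_j]=\frac{\sqrt{2j+1}}{2^j\,j!}\,\E\big[(1-y^2)^jg^{(j)}\big].
\end{equation}
In particular,
\begin{equation}\label{eq:bj}
  e^zb_j(z)=\sqrt{2j+1}\,\frac{(z/2)^j}{j!}\,\E\big[(1-y^2)^j\cosh(zy)\big],
\end{equation}
which is positive for $z>0$ and nondecreasing in $z$. Evaluating the Legendre series of
$e^{z(y-1)}$ at $y=1$, we also obtain
\begin{equation}\label{eq:sumone}
  \sum_{j\ge0}\sqrt{2j+1}\,b_j(z)=1 .
\end{equation}

\begin{lemma}\label{lem:I}
For $1/\sigma<p\le1$, the integral $\mathcal I(p)$ converges absolutely and
\begin{equation}\label{eq:riemann}
  \sum_{m\ge1}\log\varphi_p(\lambda t_m)
  =\big(\mathcal I(p)+o(1)\big)\big(\lambda/\zeta(\sigma)\big)^{1/\sigma}
  \quad\text{as }\lambda\to\infty .
\end{equation}
The function $\mathcal I$ has a unique zero $p_*$. It is positive for $p<p_*$ and negative for
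$p>p_*$, and $\max\{2/3,1/\sigma\}<p_*<1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bj}, $b_j(z)\le\sqrt{2j+1}\,(z/2)^j/j!$. So $\varphi_p(z)$ is continuous in
$(p,z)$, and uniformly in $p\in[1/\sigma,1]$,
\begin{equation}\label{eq:small}
  \varphi_p(z)=1+(z/\sqrt3)^p+O(z+z^{2p})\quad\text{as }z\to0 .
\end{equation}
Moreover, $b_j\le1$ for all $j$, and $b_j(z)\le\sqrt{2j+1}\,4^{-j}$ for $j\ge2ez$. Together
with $b_0(z)=(1-e^{-2z})/(2z)\ge1/(1+2z)$, this gives $|\log\varphi_p(z)|\le C\log(2+z)$.

Thus $x\mapsto|\log\varphi_p(x^{-\sigma})|$ has a decreasing integrable majorant, locally
uniformly in $p\in(1/\sigma,1]$. It follows that $\mathcal I$ is finite and continuous, and that
its Riemann sums with step $(\zeta(\sigma)/\lambda)^{1/\sigma}$ converge. The latter
is~\eqref{eq:riemann}.

The function $\mathcal I(p)/p$ is strictly decreasing, because $\varphi_p(z)^{1/p}$ is the
$\ell^p$ norm of a positive sequence. By~\eqref{eq:sumone}, $\varphi_1(z)<1$ for $z>0$, so
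$\mathcal I(1)<0$. By~\eqref{eq:small}, $\log\varphi_{1/\sigma}(x^{-\sigma})$ is asymptotic to a
positive multiple of $1/x$ as $x\to\infty$. Monotone convergence then gives
$\mathcal I(p)\to+\infty$ as $p\downarrow1/\sigma$. Hence there is a unique zero
$p_*\in(1/\sigma,1)$, with the stated signs.

To prove $p_*>2/3$, it suffices to show that $\varphi_{2/3}(z)>1$ for $z>0$.
By~\eqref{eq:sumone} and H\"older's inequality,
\[
  1\le\Big(\sum_jb_j^{2/3}\Big)^{3/4}\Big(\sum_j(2j+1)^2b_j^2\Big)^{1/4}.
\]
Since $(2j+1)^2=1+4j(j+1)$, identity~\eqref{eq:legendre} yields
\[
  \sum_j(2j+1)^2b_j(z)^2=\E\big[(1+4z^2(1-y^2))e^{2z(y-1)}\big]
  =1+e^{-4z}-\frac{1-e^{-4z}}{4z}<1 .\qedhere
\]
\end{proof}

We define the \emph{critical rate} by $\gamma_*:=1/p_*-1/2$. By Lemma~\ref{lem:I},
\[
  1/2<\gamma_*<\min\{1,\ \sigma-1/2\}.
\]

\subsection{Convergence below and above the critical rate}

\begin{theorem}\label{thm:critical}
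Let the parameters be uniformly distributed and let $\sigma>1$. The constants below depend only
on $\sigma$ and $\gamma$.

\emph{(i)} There are sets $\Lambda_N$, depending only on $\sigma$ and $N$, with
$\card\Lambda_N=N$ and $|\alpha|_0\le C\log(N+1)$ for $\alpha\in\Lambda_N$, such that for
$0<\gamma<\gamma_*$,
\[
  \|u-u_{\Lambda_N}\|_\A\le CN^{-\gamma}\|u\|_\A
\]
for all $\eps\in(0,1)$, all $a$ satisfying~\eqref{eq:bench} and all $f$.

\emph{(ii)} If $\gamma_*<\gamma<\sigma-1/2$, there are $c,C,\eps_0>0$ such that
\[
  c\,\eps^{-1/(\sigma-1)}\le\log Q(\gamma,\eps)\le C\,\eps^{-1/(\sigma-1)}
  \qquad\text{for }0<\eps\le\eps_0 .
\]
\end{theorem}

\begin{proof}
Let $U^\tau_\alpha$ be the Legendre coefficients of $(1-\tau\sum_mt_my_m)^{-1}$.
By~\eqref{eq:rodrigues}, all Legendre coefficients of monomials are nonnegative. Since
$\|B_m\|\le\tau t_m$, a termwise comparison in~\eqref{eq:neumann} gives
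\begin{equation}\label{eq:majorant}
  \|\hat u_\alpha\|_X\le\|f\|_*\,U^\tau_\alpha,
\end{equation}
with equality for $a=1-\tau\sum_mt_my_m$. It also shows that $U_\alpha^\tau$ increases with
$\tau$. Writing $1/x=\int_0^\infty e^{-\lambda x}\dd\lambda$ and using $\sum_mt_m=1$, we find
\begin{equation}\label{eq:laplace}
  U_\alpha^\tau=\frac1\tau\int_0^\infty e^{-\lambda\eps/\tau}\,b_\alpha(\lambda)\dd\lambda,
  \qquad b_\alpha(\lambda):=\prod_{m\ge1}b_{\alpha_m}(\lambda t_m).
\end{equation}
The function $e^\lambda b_\alpha(\lambda)$ is nondecreasing by~\eqref{eq:bj}, and
$\sum_\alpha b_\alpha(\lambda)^p=\prod_m\varphi_p(\lambda t_m)$.

We will use Stechkin's lemma (see~\cite{CD}): for $0<p<2$, removing the $N$ largest terms of a
sequence leaves an $\ell^2$ norm of at most $N^{1/2-1/p}$ times its $\ell^p$ norm.

(i) Letting $\tau\uparrow1$ in~\eqref{eq:laplace}, we see that
\[
  U_\alpha^\tau\le U_\alpha:=\int_0^\infty b_\alpha(\lambda)\dd\lambda
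  \le e\sum_{n\ge1}b_\alpha(n).
\]
For $p_*<p\le1$, it follows from~\eqref{eq:riemann} that
\[
  \sum_\alpha U_\alpha^p\le e^p\sum_{n\ge1}\prod_m\varphi_p(nt_m)<\infty .
\]
Let $\Lambda_N$ consist of the indices of $N$ largest $U_\alpha$, and choose $p\in(p_*,1]$ with
$1/p-1/2\ge\gamma$. The error bound follows from~\eqref{eq:norms}, \eqref{eq:majorant} and
Stechkin's lemma.

By~\eqref{eq:sumone}, $b_\alpha(\lambda)\le3^{-|\alpha|_0/2}$. Also,
$b_\alpha(\lambda)\le\prod_m\varphi_1(\lambda t_m)\le1$. Taking the geometric mean of these two
bounds and using~\eqref{eq:riemann} with $p=1$, we get $U_\alpha\le C3^{-|\alpha|_0/4}$.
On the other hand, the linear term of the Neumann series shows that $U_\alpha\ge t_m/\sqrt3$
when $\alpha$ is the $m$th unit index. Hence $U_\alpha\ge t_N/\sqrt3$ for all
$\alpha\in\Lambda_N$, and so $|\alpha|_0\le C\log(N+1)$.

(ii) Let $\eps\le1/2$. For the upper bound, take $p=1/(\gamma+1/2)\in(1/\sigma,1)$.
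By~\eqref{eq:laplace}, $U_\alpha^\tau\le2e\sum_{n\ge1}e^{-\eps(n-1)}b_\alpha(n)$. Therefore
\[
  \sum_\alpha(U^\tau_\alpha)^p\le C\sum_{n\ge1}\exp\big(Cn^{1/\sigma}-p\eps n\big)
  \le\exp\big(C\eps^{-1/(\sigma-1)}\big),
\]
and Stechkin's lemma applies as before.

For the lower bound, take $a=1-\tau\sum_mt_my_m$ and $\|f\|_*=1$. Choose $p\in(1/\sigma,p_*)$
with $1/p-1/2<\gamma$. Let $(U^*_n)_{n\ge1}$ be the decreasing rearrangement of
$(U^\tau_\alpha)$. By~\eqref{eq:norms}, $U_1^*\le\eps^{-1}$ and
\[
  N^{1/2}U^*_{2N}\le\Big(\sum_{n>N}(U_n^*)^2\Big)^{1/2}\le\eps^{-1}Q(\gamma,\eps)N^{-\gamma}.
\]
Since $p(\gamma+1/2)>1$, this implies
\begin{equation}\label{eq:inverse}
  \|(U^\tau_\alpha)\|_{\ell^p}\le C\eps^{-1}\big(1+Q(\gamma,\eps)\big).
\end{equation}
Restricting the integral in~\eqref{eq:laplace} to $[\lambda,\lambda+1]$ gives
$U_\alpha^\tau\ge e^{-2-2\eps\lambda}b_\alpha(\lambda)$. As $\mathcal I(p)>0$,
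relation~\eqref{eq:riemann} provides $c_1>0$ such that, for all large $\lambda$,
\[
  \log\|(U^\tau_\alpha)\|_{\ell^p}\ge c_1\lambda^{1/\sigma}-2\eps\lambda-2 .
\]
For $\lambda=(c_1/(4\eps))^{\sigma/(\sigma-1)}$, the right-hand side equals
$\frac12c_1(c_1/(4\eps))^{1/(\sigma-1)}-2$. Comparison with~\eqref{eq:inverse} completes the
proof.
\end{proof}

\begin{remark}
For $\sigma=4$ and fixed $\eps$, every rate below $7/2$ holds. Theorem~\ref{thm:critical} shows
that not even the rate $1$ holds with a constant polynomial in $1/\eps$, and that faster
algebraic decay does not change this. The lower bound concerns the worst coefficient
in~\eqref{eq:bench}. We do not claim it for the particular Fourier modes used in~\cite{BLY}.
\end{remark}

%-------------------------------------------------------------------
\section{Truncation preconditioners}\label{sec:prec}

\subsection{Spectral analysis}

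Small interaction order also helps the solver. A function of small interaction order cannot
concentrate where many parameters are extreme at once, so the tail of the expansion acts much
more weakly than its supremum suggests. We write $\cond$ for the ratio of extreme eigenvalues.

\begin{theorem}\label{thm:prec}
Let the parameters be uniformly distributed and let $a$ satisfy~\eqref{eq:bench}. Let $\Lambda$
be any finite index set with $|\alpha|_0\le\ell$ for all $\alpha\in\Lambda$, where $\ell\ge1$.
Then, for every $r\ge0$, each eigenvalue $\lambda$ of $P_r^{-1}A$ satisfies
\begin{equation}\label{eq:spec}
  |\lambda-1|\le2\sqrt{(\sigma-1)\ell/(r+1)} .
\end{equation}
In particular, $\cond(P_r^{-1}A)\le3$ if $r+1\ge16(\sigma-1)\ell$. For all $r\ge0$,
\[
  \cond(P_r^{-1}A)\le C\big(1+\ell/(r+1)\big)^{\sigma-1},
\]
where $C$ depends only on $\sigma$.
\end{theorem}

\begin{proof}
Let $\bar t_r:=\sum_{m>r}t_m$. Comparison with an integral gives
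\[
  \frac{(r+1)\,t_{r+1}}{\sigma-1}\le\bar t_r\le\frac{\sigma(r+1)\,t_{r+1}}{\sigma-1}.
\]
Since $\sum_mt_m=1$, we have $a^{(r)}\ge\bar t_r\,a_0$ for every $\tau<1$.

Let $v\in X_h\otimes\spn\{\psi_\alpha:\alpha\in\Lambda\}$, and let $\E_m$ denote averaging over
$y_m$. Then
\[
  \sum_m\|v-\E_mv\|_0^2=\sum_\alpha|\alpha|_0\,\|\hat v_\alpha\|_X^2\le\ell\,\|v\|_0^2 .
\]
The symmetric form $\mathcal B_m(v,w):=\E\int_\Omega y_ma_m\nabla v\cdot\nabla w\dd x$ has norm
at most $t_m$ with respect to $\|\cdot\|_0$. Also, $\mathcal B_m(\E_mv,\E_mv)=0$ because
$\E y_m=0$. Hence
\[
  |\mathcal B_m(v,v)|=|\mathcal B_m(v-\E_mv,\,v+\E_mv)|\le2t_m\|v-\E_mv\|_0\,\|v\|_0 .
\]
We sum over $m>r$ and use the Cauchy--Schwarz inequality and
$\sum_{m>r}t_m^2\le t_{r+1}\bar t_r$:
\[
  |\A(v,v)-\A_r(v,v)|\le2\sqrt{\ell\,t_{r+1}\bar t_r}\;\|v\|_0^2
  \le2\sqrt{\ell\,t_{r+1}/\bar t_r}\;\A_r(v,v).
\]
This proves~\eqref{eq:spec}.

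Now let $n+1:=\lceil16(\sigma-1)\ell\rceil$. For $r\ge n$, the spectrum lies in $[1/2,3/2]$.
For $r<n$, the bound $a^{(r)}\ge\bar t_ra_0$ gives
\[
  a\le a^{(r)}+\bar t_ra_0\le2a^{(r)},\qquad
  a^{(n)}\ge a^{(r)}-(\bar t_r-\bar t_n)a_0\ge(\bar t_n/\bar t_r)\,a^{(r)} .
\]
Together with $\A(v,v)\ge\frac12\A_n(v,v)$, this yields
$\cond(P_r^{-1}A)\le4\bar t_r/\bar t_n\le4\sigma\big((n+1)/(r+1)\big)^{\sigma-1}$.
\end{proof}

\begin{remark}
The bounds do not depend on $\eps$, the mesh or the number of active parameters. They depend on
$\Lambda$ only through $\ell$. One can take $\ell=k$ for complete polynomials of degree $k$, and
$\ell=O(\log(N+1))$ for the sets $\Lambda_N$ of Theorem~\ref{thm:critical}. The same holds for
every downward closed set of cardinality $N$, since $2^{|\alpha|_0}\le N$ on such a set.
\end{remark}

\subsection{Complexity considerations}

We make no claim about the cost of applying $P_r^{-1}$ for large $r$. The case $r=0$ already
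turns the approximation results into bounds on the number of deterministic solves. In the next
statement, $u$ is the solution for $X=X_h$.

\begin{corollary}\label{cor:cost}
Let the parameters be uniformly distributed. On a suitable index set, the conjugate gradient
method with preconditioner $P_0$ computes $\tilde u$ with
$\|u-\tilde u\|_\A\le2\delta\|u\|_\A$ using at most the following number of solves with $K_0$:
\begin{enumerate}
\item[\emph{(i)}] $\exp\big(CL\log(2+J/L)\big)$, if $a\in\mathcal C_\eps$ and $\eps,\delta$ are as in
Theorem~\ref{thm:main};
\item[\emph{(ii)}] $C\delta^{-1/\gamma}$, if $a$ satisfies~\eqref{eq:bench},
$0<\gamma<\gamma_*$ and $0<\delta\le1/2$.
\end{enumerate}
The constants are independent of $\eps$, $\delta$ and $X_h$. In case \emph{(ii)}, the exponent
$1/\gamma$ can be taken smaller than $2$.
\end{corollary}

\begin{proof}
With zero initial guess, the initial error is $\|u_\Lambda\|_\A\le\|u\|_\A$. Reducing it by the
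factor $\delta$ takes $O(\cond(P_0^{-1}A)^{1/2}\log(1/\delta))$ steps, each with
$\card\Lambda$ solves.

In case (i), take $\Lambda$ from~\eqref{eq:set}. By~\eqref{eq:norms}, the condition number is at
most $2/\eps=2J^s$. The number of steps is absorbed in the stated bound, because
$L\log(2+J/L)\ge\log(2+J)$ for $L\ge1$.

In case (ii), choose $\gamma'\in(\gamma,\gamma_*)$ and take $\Lambda_N$ with
$N\le C\delta^{-1/\gamma'}$. By Theorems~\ref{thm:critical} and~\ref{thm:prec}, the number of
steps is at most $C(\log(1/\delta))^{(\sigma+1)/2}$. This factor is absorbed on replacing
$\gamma'$ by $\gamma$.
\end{proof}

%-------------------------------------------------------------------
\section{Summary and future work}\label{sec:summary}

For independent parameters with even unimodal densities, interaction order
$O(\log(2/\delta)+\log\log(3/\eps))$ suffices for relative energy error $\delta$. For uniform
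parameters and algebraically decaying tails, this leads to matching quasi-polynomial bounds on
the size of the parametric space, in the range of Theorem~\ref{thm:main}. Explicit polynomial
spaces are then optimal in the worst case among all bases, up to a constant factor in the
exponent. On the class~\eqref{eq:bench}, every rate below $\gamma_*$ is attained with a number
of mean solves that does not depend on the contrast.

Several questions remain open. We have not identified the best base in Theorem~\ref{thm:order}
or the constants in the exponent in Theorem~\ref{thm:main}. Tolerances
$\delta>c_0/\log(2/\eps)$ and the borderline rate $\gamma=\gamma_*$ are not covered. The paper
contains no numerical experiments, and the practical size of the sets~\eqref{eq:set} has yet to
be assessed. Finally, the proofs use the affine structure through~\eqref{eq:cone} and do not
address the lognormal problem raised in~\cite{BLY}.

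%-------------------------------------------------------------------
\begin{thebibliography}{99}\small

\bibitem{BC} M.~Bachmayr and A.~Cohen, \emph{Kolmogorov widths and low-rank approximations of
parametric elliptic PDEs}, Math. Comp., 86 (2017), pp.~701--724.

\bibitem{BCD} M.~Bachmayr, A.~Cohen, and W.~Dahmen, \emph{Parametric PDEs: sparse or low-rank
approximations?}, IMA J. Numer. Anal., 38 (2018), pp.~1661--1708.

\bibitem{BCDM} M.~Bachmayr, A.~Cohen, R.~DeVore, and G.~Migliorati, \emph{Sparse polynomial
approximation of parametric elliptic PDEs. Part II: lognormal coefficients}, ESAIM Math. Model.
Numer. Anal., 51 (2017), pp.~341--363.

\bibitem{BCM} M.~Bachmayr, A.~Cohen, and G.~Migliorati, \emph{Sparse polynomial approximation of
parametric elliptic PDEs. Part I: affine coefficients}, ESAIM Math. Model. Numer. Anal., 51
(2017), pp.~321--339; arXiv:1509.07045.

\bibitem{BY} M.~Bachmayr and H.~Yang, \emph{Sparse and low-rank approximations of parametric
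elliptic PDEs: the best of both worlds}, arXiv:2506.19584, 2025.

\bibitem{BBC} F.~Barthe, C.~Bianchini, and A.~Colesanti, \emph{Isoperimetry and stability of
hyperplanes for product probability measures}, Ann. Mat. Pura Appl., 192 (2013), pp.~165--190.

\bibitem{BLY} A.~Bespalov, D.~Loghin, and R.~Youngnoi, \emph{Truncation preconditioners for
stochastic Galerkin finite element discretizations}, arXiv:2006.06428, 2020.

\bibitem{CMO} R.~E. Caflisch, W.~Morokoff, and A.~B. Owen, \emph{Valuation of mortgage backed
securities using Brownian bridges to reduce effective dimension}, J. Comput. Finance, 1 (1997),
pp.~27--46.

\bibitem{CDDS} A.~Cohen, W.~Dahmen, M.~Dolbeault, and A.~Somacal, \emph{Reduced order modeling
for elliptic problems with high contrast diffusion coefficients}, arXiv:2304.10971, 2023.

\bibitem{CD} A.~Cohen and R.~DeVore, \emph{Approximation of high-dimensional parametric PDEs},
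Acta Numer., 24 (2015), pp.~1--159.

\bibitem{CDS10} A.~Cohen, R.~DeVore, and C.~Schwab, \emph{Convergence rates of best $N$-term
Galerkin approximations for a class of elliptic sPDEs}, Found. Comput. Math., 10 (2010),
pp.~615--646.

\bibitem{CDS11} A.~Cohen, R.~DeVore, and C.~Schwab, \emph{Analytic regularity and polynomial
approximation of parametric and stochastic elliptic PDE's}, Anal. Appl., 9 (2011), pp.~11--47.

\bibitem{DNPS} D.~D\~ung, V.~K. Nguyen, D.~T. Pham, and C.~Schwab, \emph{Approximation of PDE
solution manifolds: sparse-grid interpolation and quadrature}, arXiv:2601.22825, 2026.

\bibitem{EGSZ} M.~Eigel, C.~J. Gittelson, C.~Schwab, and E.~Zander, \emph{Adaptive stochastic
Galerkin FEM}, Comput. Methods Appl. Mech. Engrg., 270 (2014), pp.~247--269.

\bibitem{GK} R.~G. Ghanem and R.~M. Kruger, \emph{Numerical solution of spectral stochastic
finite element systems}, Comput. Methods Appl. Mech. Engrg., 129 (1996), pp.~289--303.

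\bibitem{GS} R.~G. Ghanem and P.~D. Spanos, \emph{Stochastic Finite Elements: A Spectral
Approach}, Springer, New York, 1991.

\bibitem{GW} M.~Gnewuch and H.~Wo\'zniakowski, \emph{Quasi-polynomial tractability},
J. Complexity, 27 (2011), pp.~312--330.

\bibitem{KP} M.~Kub\'inov\'a and I.~Pultarov\'a, \emph{Block preconditioning of stochastic
Galerkin problems: new two-sided guaranteed spectral bounds}, SIAM/ASA J. Uncertain. Quantif.,
8 (2020), pp.~88--113.

\bibitem{Owen} A.~B. Owen, \emph{Effective dimension of some weighted pre-Sobolev spaces with
dominating mixed partial derivatives}, SIAM J. Numer. Anal., 57 (2019), pp.~547--562.

\bibitem{PE} C.~E. Powell and H.~C. Elman, \emph{Block-diagonal preconditioning for spectral
stochastic finite-element systems}, IMA J. Numer. Anal., 29 (2009), pp.~350--375.

\bibitem{Sz} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical
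Society, Providence, RI, 1975.

\end{thebibliography}

\end{document}
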